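# Distribution-Free Posterior Convergence under Monotone Incomplete Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian learns only that the empirical distribution of $n$ real observations lies in a set $\Lambda$. Classical limit theorems identify the resulting inference with relative entropy minimization, but they fix the sampling distribution or keep it in a regular class. We prove a finite sample theorem for every prior and every sampling distribution, provided that $\Lambda$ is convex and increasing in the stochastic order. The $r$ smallest and $r$ largest observations are treated exactly, and relative entropy is minimized for the rest. The error is bounded in terms of $n$, $r$ and the surprise $L$, the negative logarithm of the prior probability of the information.

If $r$ is a fixed fraction of $n$ and $1\le L\le n$, the rule gives $L$ to within $O(L^{1/3})$. For a suitable $r=o(n)$, it gives the limiting conditional law of any fixed number of observations whenever $L=o(n^2)$. For a lower bound on one average, it does so for $k$ observations whenever $k^2(1+L)=o(n^2)$. The exponent $1/3$ and both conditions on $L$ cannot be improved.

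## 1. Introduction

Ben-Tal, Brown and Smith [1] considered a decision maker who has a prior on an unknown distribution and is told that the empirical distribution $V^n$ lies in a set $\Lambda$. They showed that the posterior and the empirical distribution concentrate at the pair of distributions that minimizes relative entropy. Their sample space is finite, $\Lambda$ is fixed, and the prior is supported in a compact part of the open simplex.

A decision maker, however, faces one prior, one constraint and one sample size. It is natural to ask whether the two methods agree with an error that does not depend on the particular problem.

In the usual formulation they do not. Take a fair coin with values $0$ and $1$, and add a third value $M$ of probability $e^{-n}$. Given that the sample mean is at least $3/4$, an observation equals $1$ with probability close to $3/4$. For large $M$, the minimum relative entropy distribution meets the constraint by putting a tiny mass on $M$, and it leaves the coin almost fair. The principle has used a fraction of an observation, which no sample can do.

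This paper shows that one modification suffices for all convex information stating that the sample is high. A few observations at each end are treated exactly, and the principle is applied to the others. No moment, smoothness, lattice or interior point condition is needed, and there may be infinitely many constraints. Besides the sample size and the number of observations set aside, the error bounds involve only the *surprise*

$$L=-\ln \Pr\{V^n\in\Lambda\}.$$

Classical large deviations have $L$ of order $n$. The modified principle remains valid for all $L=o(n^2)$, and it can fail at order $n^2$.

Section 2 defines the modified principle, and section 3 reviews earlier work. Section 4 proves the convergence theorems. Section 5 shows in what sense they are optimal, and section 6 concludes.

## 2. Minimum Relative Entropy for a Trimmed Sample

Write $I(\nu,p)=\int\ln(d\nu/dp)\,d\nu$, with value $\infty$ unless $\nu\ll p$. Let $p^m$ be the product of $m$ copies of $p$, let $F_\nu$ be the distribution function of $\nu$, and let $\|\cdot\|$ be total variation distance, with maximum $1$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$.

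A distribution $P$ on the real line is drawn from an arbitrary prior $\mathcal P$. Given $P$, the observations $X_1,\dots,X_n$ are independent with law $P$. Observations in other spaces are covered when the information concerns a real score of each observation.

Let $\Lambda$ be a Borel set of compactly supported distributions. Call it *admissible* if it has the following two properties.

* It is *convex*: any mixture of members of $\Lambda$ carried by a common compact interval belongs to $\Lambda$.
* It is *increasing*: if $\nu\in\Lambda$, $\mu$ has compact support and $F_\mu\le F_\nu$, then $\mu\in\Lambda$.

Any family of lower bounds on averages of nondecreasing functions defines an admissible set. Examples are lower bounds on means, quantiles or expected utilities, and first or second order stochastic dominance over a benchmark. We assume that $\Lambda$ is admissible and that

$$Z=\Pr\{V^n\in\Lambda\}=e^{-L}>0 .$$

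Both $\Lambda$ and $\mathcal P$ may depend on $n$.

Write $X_i=x(U_i)$, where $x$ is the quantile function of $P$ and the $U_i$ are independent uniform variables, independent of $P$. Fix an integer $r$ with $2\le r\le n/4$, and put $m=n-2r$. Let $O$ consist of $P$ and the $r$ smallest and $r$ largest order statistics of the $U_i$. The corresponding observations are the lower and upper *extremes*. The other $m$ observations, in their original order, form the *core* $Y$. Put

$$\alpha=U_{(r)},\qquad \beta=1-U_{(n-r+1)},\qquad a=x(\alpha),\qquad b=x(1-\beta).$$

Given $O$, the core has law $p_O^m$, where $p_O$ is the law of $x(U)$ for $U$ uniform on $(\alpha,1-\beta)$. If $P$ has no atoms, $p_O$ is $P$ conditioned on $[a,b]$. The constraint on the core and its relative entropy are

$$\Lambda_O=\Big\{\nu:\ \frac1n\Big(m\nu+\sum_{\text{extremes}}\delta_{X_i}\Big)\in\Lambda\Big\},\qquad I_O=\inf_{\nu\in\Lambda_O}I(\nu,p_O).$$

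The set $\Lambda_O$ is convex. By a theorem of Topsøe and Csiszár [2,3], if $I_O<\infty$ there is a unique distribution $q_O$ such that

$$I(\nu,p_O)\ge I(\nu,q_O)+I_O\qquad\text{for all }\nu\in\Lambda_O. \tag{1}$$

It is the limit in total variation of every minimizing sequence, and it is the minimizer when one exists. For a lower bound on the mean it is an exponential tilt of $p_O$, or a limit of such tilts. Measurable selection shows that $I_O$ and $q_O$ are universally measurable in $O$.

We compare two laws for $(O,Y)$.

* The *Bayesian law* $Q$ is the conditional law given $V^n\in\Lambda$.
* Under the *entropy law* $Q^*$, the variable $O$ has density $e^{-mI_O}/Z^*$ with respect to its prior law, where $Z^*=E\,e^{-mI_O}$. Given $O$, the core has law $q_O^m$.

Expectations under the prior law, $Q$ and $Q^*$ are written $E$, $E_Q$ and $E^*$. Finally, put

$$\Delta=\ln(Z^*/Z),\qquad \kappa=\max\{L/r,\sqrt{L/r}\}.$$

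Since $Z^*\le1$, we always have $\Delta\le L$.

## 3. Earlier Conditional Limit Theorems

Conditional limit theorems for a fixed distribution and a fixed constraint were proved by Vasicek [4], Van Campenhout and Cover [5], and Csiszár [3]. The Bayesian form is due to [1]. Csiszár reduced the problem to a lower bound on the probability of the constraint. His reduction is Lemma 1 below.

Later work allows the number of predicted observations to grow. Diaconis and Freedman [6] treat exponential families under uniform smoothness and fourth moment conditions. Dembo and Zeitouni [7] treat a fixed distribution under convex constraints on finitely many averages. Other results depend on the shape of the distribution. Cator and Ferrari [8] assume log-concavity. Armendáriz and Loulakis [9] assume subexponential tails, and find that removing the largest observation leaves an asymptotically independent sample. None of these results is uniform over all distributions.

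The closest distribution-free result known to us is that of Hahn and Klass [10]. From one truncation and an exponential bound they construct a quantity $F$ such that the upper tail of an arbitrary i.i.d. sum lies between $cF^2$ and $2F$. This determines the logarithm of the tail up to a factor of two. Theorem 1(c) uses a more complicated quantity and attains the factor $1+O(1/r)$, apart from a logarithmic term. It also controls the conditional law.

Several of our tools are borrowed. Conditioning on order statistics is standard for trimmed means [11]. Lemma 4 rests on a small deviation estimate of the kind proved by Mogul'skii [12]. Lemma 5 uses the halving method of discrepancy theory [13] and a theorem of Beck [14]. The cube root in Theorem 4 is the familiar one for a random path pressed against a curved barrier [15]. The step that removes all dependence on the distribution is the exchange inequality of Lemma 2.

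## 4. Distribution-Free Convergence Properties

We use four standard facts.

* If all marginals of a law $R$ on $\mathbb R^m$ equal $\nu$, then
$$I(R,p^m)=I(R,\nu^m)+mI(\nu,p). \tag{2}$$
* If $R$ is carried by a set $B$, then $p^m(B)\ge e^{-I(R,p^m)}$.
* Relative entropy with respect to a product law is superadditive over disjoint blocks of coordinates.
* The variational inequality $\int\phi\,d\nu\le I(\nu,p)+\ln\int e^\phi dp$ holds.

Let $G=\Pr\{V^n\in\Lambda\mid O\}$. When $G>0$, let $R_O$ be the law of the core given $O$ and $V^n\in\Lambda$.

**Lemma 1** (Csiszár [3]): If $G>0$, then $I_O<\infty$ and
$$\gamma:=-\ln G-mI_O\ \ge\ I(R_O,q_O^m).$$
Consequently $Z\le Z^*$ and $E_Q\gamma\le\Delta$.

*Proof.* The common marginal $\nu$ of $R_O$ is the mean of the empirical distribution of the core, so $\nu\in\Lambda_O$. By (1) and (2),
$$-\ln G=I(R_O,p_O^m)=I(R_O,\nu^m)+mI(\nu,p_O)\ge I(R_O,q_O^m)+mI_O .$$
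Hence $G\le e^{-mI_O}$ and $Z\le Z^*$. Also $E_Qe^\gamma\le Z^*/Z$, and Jensen's inequality gives the last claim. ∎

We need a bound in the opposite direction, and we first give the core some slack. Let $G_j$ be the conditional probability, given $O$, of the following event: whichever $j$ lower extremes are raised to the value $b$, the empirical distribution of the modified sample lies in $\Lambda$. The next lemma shows that the cost of this slack involves only uniform order statistics.

**Lemma 2:** For each integer $j$ with $1\le j\le r/2$,
$$Z\ \ge\ e^{-2j^2/r}\,E\big[(\beta/\alpha)^jG_j\big].$$

*Proof.* It suffices to fix $P$. For $s+s'=2r$, the pair $(U_{(s)},1-U_{(n-s'+1)})$ has density
$$h_{s,s'}(\alpha,\beta)=\frac{n!\,\alpha^{s-1}\beta^{s'-1}(1-\alpha-\beta)^m}{(s-1)!\,(s'-1)!\,m!}.$$
Given this pair, the remaining points are three independent uniform samples: $s-1$ points in $(0,\alpha)$, $m$ points in $(\alpha,1-\beta)$, and $s'-1$ points in $(1-\beta,1)$.

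Fix $(\alpha,\beta)$ and generate this configuration for $(s,s')=(r,r)$. Delete $j$ randomly chosen points from $(0,\alpha)$ and add $j$ independent uniform points to $(1-\beta,1)$. The result has the conditional law belonging to $(r-j,r+j)$, with the same $(\alpha,\beta)$.

The added observations are at least $b$. Since $\Lambda$ is increasing, the new empirical distribution lies in $\Lambda$ on the event that defines $G_j$. Computing $Z$ with the split $(r-j,r+j)$ therefore gives
$$Z\ge E\Big[\frac{h_{r-j,r+j}}{h_{r,r}}(\alpha,\beta)\,G_j\Big].$$
The ratio of densities is
$$(\beta/\alpha)^j\prod_{i=1}^j\Big(1-\frac{j}{r-1+i}\Big)\ge(\beta/\alpha)^j(1-j/r)^j\ge(\beta/\alpha)^je^{-2j^2/r}.\qquad ∎$$

**Lemma 3:** Let $1\le j\le r/2$ be an integer. Suppose that $G_j\ge e^{-mI_O-H}$ whenever $I_O<\infty$, where $H=H(O)\ge0$. Then
$$\Delta\le 4j\kappa+2j^2/r+E^*H .$$

*Proof.* We may assume $L>0$. Lemma 2 gives $Z\ge e^{-2j^2/r}Z^*E^*[(\beta/\alpha)^je^{-H}]$. By Jensen's inequality, it suffices to show that $E^*\ln(\alpha/\beta)\le4\kappa$.

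Let $D^*$ be the relative entropy of the law of $O$ under $Q^*$ with respect to its prior law. By the definition of $Q^*$,
$$D^*+E^*[mI_O]=-\ln Z^*\le L. \tag{3}$$
Under the prior law, $\alpha/\beta$ is distributed as a ratio of two independent gamma variables of shape $r$. We have $(\ln\Gamma)''(y)\le2/y$ for $y\ge1$. Hence, for $0<\theta\le r/2$,
$$\ln E(\alpha/\beta)^\theta=\ln\frac{\Gamma(r+\theta)\Gamma(r-\theta)}{\Gamma(r)^2}\le\frac{4\theta^2}{r}.$$
The variational inequality and (3) give $E^*\ln(\alpha/\beta)\le L/\theta+4\theta/r$. Take $\theta=\frac12\min\{r,\sqrt{rL}\}$. ∎

To bound $G_j$ from below, we construct samples that are close to independent in relative entropy but have very regular empirical distributions. Let $\omega$ be the uniform law on $(0,1)$.

**Lemma 4:** For all $N\ge1$ and $j\ge1$ there is an exchangeable law $R$ on $(0,1)^N$, with marginals $\omega$, such that $I(R,\omega^N)\le C(1+N/j^2)$ and, almost surely,
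$$\sup_u\big|\#\{i:U_i\le u\}-Nu\big|\le j .$$

*Proof.* If $j<12$, place one uniform point in each of $N$ equal intervals and permute the points at random. The relative entropy is $\ln(N^N/N!)\le N$.

Let $j\ge12$ and regard the unit interval as a circle. Let $B$ be the event that the number of points in every arc is within $j$ of $N$ times its length. Take $R=\omega^N(\cdot\mid B)$. Since $B$ is invariant under rotations, the marginals are uniform. It remains to bound $I(R,\omega^N)=-\ln\omega^N(B)$.

Put $\sigma=j/6\ge2$. The event $B$ occurs if the supremum in the statement is at most $3\sigma$. For $k$ independent uniform points, that supremum exceeds $y$ with probability at most $2e^{-2y^2/k}$ [16]. This settles the case $N<\sigma^2$.

Otherwise divide $[0,N]$ into $K=\lfloor N/\sigma^2\rfloor$ blocks of equal length $\ell\in[\sigma^2,2\sigma^2]$. Let $\Pi$ be a Poisson process of rate one. Require that $|\Pi(u)-u|\le\sigma$ at all block endpoints and that $\Pi(N)=N$. There are at least $\sigma$ permitted values at each inner endpoint. Each permitted block count is within $2\sigma$ of $\ell$, so it has probability at least $c/\sigma$ by Stirling's formula. The requirement therefore has probability at least $c^K/\sigma$.

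Each permitted count is at most $3\sigma^2$. Given the counts, the inequality just quoted shows that $\Pi$ stays within $2\sigma$ of its linear interpolation with probability at least $1/2$, independently on each block. Thus
$$\Pr\Big\{\sup_{u\le N}|\Pi(u)-u|\le3\sigma,\ \Pi(N)=N\Big\}\ge(c/2)^K/\sigma .$$
Dividing by $\Pr\{\Pi(N)=N\}\le N^{-1/2}\le1/\sigma$ gives $\omega^N(B)\ge(c/2)^K$. ∎

For finitely many averages the cost is logarithmic. We use Beck's theorem [14]: if $v_1,\dots,v_N\in\mathbb R^d$ have Euclidean norm at most $1$, then a fraction at least $c_dN^{-d/2}$ of the signed sums $\sum\pm v_i$ have norm at most $\sqrt d$.

**Lemma 5:** Let $g_1,\dots,g_d:(0,1)\to[0,1]$ be nondecreasing. There is a law $R$ on $(0,1)^m$, with marginals $\omega$, such that $I(R,\omega^m)\le\frac d2\ln m+C_d$ and, almost surely,
$$\max_l\Big|\sum_ig_l(U_i)-m\int g_l\,d\omega\Big|\le d+1 .$$

*Proof.* Call the left side, for a sample of any size, its error. Choose $K$ with $2^K\ge m$, and apply Lemma 4 to $2^Km$ points with $j=2^K$. The relative entropy is at most $C$, and integration by parts bounds the error by $2^K$. We now halve the sample $K$ times.

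Suppose an exchangeable law on $2N$ points has uniform marginals, error at most $z$ and relative entropy at most $h$. Write $g=(g_1,\dots,g_d)$, and pair $U_i$ with $U_{N+i}$. Given the unordered pairs, choose their orientations uniformly among those for which $\sum_{i\le N}(g(U_i)-g(U_{N+i}))$ has norm at most $d$. By Beck's theorem and the chain rule, this adds at most $\frac d2\ln N+C_d$ to the relative entropy.

The new law is invariant under interchanging the two halves, and the unordered pairs keep their law. Hence the marginals remain uniform. Keep the first half and permute it at random. Its error is at most $(z+d)/2$. By superadditivity and convexity, its relative entropy is at most $\frac12(h+\frac d2\ln N+C_d)$. Summing the two geometric series over $N=m,2m,\dots,2^{K-1}m$ proves the lemma. ∎

We distinguish three kinds of information.

* **(a)** $\Lambda$ is any admissible set.
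* **(b)** $\Lambda=\{\nu:(\int f_1d\nu,\dots,\int f_d\,d\nu)\in \mathcal K\}$, where the $f_l$ are nondecreasing real functions and $\mathcal K$ is a convex Borel set with $\mathcal K+[0,\infty)^d\subset \mathcal K$.
* **(c)** $\Lambda=\{\nu:\int y\,\nu(dy)\ge t\}$.

**Lemma 6:** The inequality $G_j\ge e^{-mI_O-H}$ holds whenever $I_O<\infty$ and $j\le r$, with the following choices.

* In case (a): any integer $j\ge1$, and $H=C(1+n/j^2)$.
* In case (b): $j=d+1$ and $H=\frac d2\ln n+C_d$.
* In case (c): $j=48$ and $H=\frac12\ln(1+mI_O)+C$.

*Proof.* (a) Take $\nu\in\Lambda_O$ with $I(\nu,p_O)<\infty$. It is carried by $[a,b]$. Apply its quantile function to each coordinate of the law in Lemma 4, with $N=m$. The resulting law $R$ has marginals $\nu$ and satisfies $I(R,\nu^m)\le H$. Its empirical distribution $\mu$ satisfies $m(F_\mu-F_\nu)\le j$ on $[a,b)$, and $F_\mu=F_\nu$ elsewhere.

Raising $j$ lower extremes to $b$ lowers the counting function of the whole sample by $j$ on $[a,b)$, and increases it nowhere. Since $\Lambda$ is increasing, $R$ is carried by the event that defines $G_j$. By (2), $G_j\ge e^{-mI(\nu,p_O)-H}$. Now optimize over $\nu$.

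(b) Argue in the same way with Lemma 5. Take $g_l$ to be the quantile function of $\nu$ followed by $(f_l-f_l(a))/(f_l(b)-f_l(a))$, or $g_l=0$ if the denominator vanishes. Raising $d+1$ lower extremes increases $\sum_i f_l(X_i)$ by at least $(d+1)(f_l(b)-f_l(a))$, which covers the error.

(c) Let $S$ be the sum of the core, so that the constraint reads $S\ge\tau$ for some $\tau=\tau(O)$. Put $w=b-a$. If $w=0$, then $G_j=1$. Otherwise we use $G_{48}\ge p_O^m\{S\ge\tau-48w\}$.

For a sum $S$ of i.i.d. variables in $[a,b]$ with $\operatorname{Var}S=\sigma^2$, and for $y\ge24w$,
$$\Pr\{-24w\le S-ES\le y\}\ge\tfrac16\min\{1,y/\sigma\}. \tag{4}$$
If $\sigma\le12w$, this follows from Chebyshev's inequality. If $\sigma>12w$, the Berry–Esseen theorem gives the lower bound $\frac13\min\{1,y/\sigma\}-2w/\sigma$, which implies (4).

If $S$ has mean at least $\tau-24w$ under $p_O^m$, then (4) gives $G_{48}\ge1/6$. Otherwise let
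$$p_\lambda(dy)=e^{\lambda y}p_O(dy)/\varphi(\lambda),$$
where $\varphi(\lambda)$ is the normalizing constant and $\lambda>0$ is chosen so that $S$ has mean $\tau-24w$ under $p_\lambda^m$. This is possible because $I_O<\infty$ forces $\tau/m\le\max\operatorname{supp}p_O$. Let $\sigma^2$ be the variance of $S$ under $p_\lambda^m$. Direct calculation and the variational inequality give
$$mI(p_\lambda,p_O)\le\lambda\tau-m\ln\varphi(\lambda)\le mI_O .$$
Changing measure and using (4) with $y=24w+1/\lambda$, we obtain
$$G_{48}\ge\frac{e^{-mI_O}}{6e}\min\Big\{1,\frac{1+\lambda w}{\lambda\sigma}\Big\}.$$

The function $g=\ln(dp_\lambda/dp_O)$ satisfies $|g|\le\lambda w$. Also $I(p_\lambda,p_O)=\int(g-1+e^{-g})\,dp_\lambda$, and $g-1+e^{-g}\ge g^2/(2+|g|)$. Hence
$$\lambda^2\sigma^2\le m\int g^2dp_\lambda\le(2+\lambda w)\,mI_O .$$
The minimum above is therefore at least $(1+2mI_O)^{-1/2}$. ∎

The first theorem compares the two inferences about the unknown distribution and the sample jointly.

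**Theorem 1 (Agreement of the Bayesian and Entropy Laws):** For every prior, every admissible $\Lambda$ with $Z>0$, and every integer $r$ with $2\le r\le n/4$,
$$I(Q,Q^*)\le\Delta,\qquad Q\{O\in B\}\le e^{\Delta}Q^*\{O\in B\}\ \text{ for all Borel }B .$$
In the three cases,
$$\begin{aligned}
\text{(a)}\quad&\Delta\le C\big(\kappa+n^{1/3}\kappa^{2/3}+\sqrt{n/r}\big),\\
\text{(b)}\quad&\Delta\le C_d(1+L/r)+\tfrac d2\ln n,\\
\text{(c)}\quad&\Delta\le C(1+L/r)+\tfrac12\ln(1+L).
\end{aligned}$$

*Proof.* The law of $O$ under $Q$ has density $e^{\Delta-\gamma}1_{\{G>0\}}$ with respect to its law under $Q^*$. Since $\gamma\ge0$, the second inequality follows. By the chain rule and Lemma 1,
$$I(Q,Q^*)=E_Q(\Delta-\gamma)+E_QI(R_O,q_O^m)\le\Delta .$$

For (a) we may assume $L>0$. Lemmas 3 and 6 give
$$\Delta\le C(j\kappa+j^2/r+1+n/j^2),\qquad 1\le j\le r/2 .$$
Put $y=\min\{(n/\kappa)^{1/3},(nr)^{1/4}\}$. If $1\le y\le r/2$, take $j=\lfloor y\rfloor$. If $y<1$, then $n<\kappa$, and we take $j=1$. If $y>r/2$, then $n^{1/3}\kappa^{2/3}\ge r\kappa/2\ge L/2\ge\Delta/2$.

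For (b) and (c), take $j$ from Lemma 6. If $r<2j$, the bound follows from $\Delta\le L$. Otherwise use Lemma 3 and $\kappa\le1+L/r$. In case (c), Jensen's inequality and (3) give $E^*\ln(1+mI_O)\le\ln(1+L)$. ∎

If $r$ is a fixed fraction of $n$, part (a) becomes
$$\Delta=O\big(1+L^{1/3}+(L^2/n)^{1/3}+L/n\big), \tag{5}$$
with a constant depending only on the fraction.

To interpret this for the posterior of $P$, put $J(p)=-\ln E[e^{-mI_O}\mid P=p]$. This takes the place of $n$ times the relative entropy from $\Lambda$ to $p$ in [1]. Applying (5) to a prior concentrated at $p$ shows that $J(p)$ is asymptotic to the negative log likelihood of $p$, as that quantity and $n$ tend to infinity. The convergence is uniform over all admissible $\Lambda$ and all $p$ of positive likelihood. For any prior, Theorem 1 also gives
$$\Pr\{J(P)>y+z\mid V^n\in\Lambda\}\le\frac{e^{\Delta-z}}{\mathcal P\{J\le y\}} .$$
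Thus the posterior concentrates where $J$ is nearly minimal, allowing for prior mass.

The second theorem concerns individual observations. For $1\le k\le n$, define
$$e(k,r)=E_Q\big\|\operatorname{Law}(X_1,\dots,X_k\mid O,\ V^n\in\Lambda)-q_O^k\big\| .$$
By convexity, $e(k,r)$ also bounds the distance from the Bayesian law of $(X_1,\dots,X_k)$ to the mixture $E_Q\,q_O^k$.

**Theorem 2 (Distribution-Free Conditional Limit Theorem):** Let $n\ge8$. For every prior and every admissible $\Lambda$ with $Z>0$, there is a choice of $r$, depending only on $n$, $k$, $L$ and the case, such that
$$\begin{aligned}
\text{(a)}\quad&e(k,r)\le Ck\big[(L/n^2)^{1/4}+n^{-1/3}\big],\\
\text{(b)}\quad&e(k,r)\le C_d\Big[\Big(\frac{k^2(1+L)}{n^2}\Big)^{1/3}+\sqrt{\frac{k\ln n}{n}}\Big],\\
\text{(c)}\quad&e(k,r)\le C\Big[\Big(\frac{k^2(1+L)}{n^2}\Big)^{1/3}+\sqrt{\frac{k\ln(2+L)}{n}}\Big].
\end{aligned}$$
In particular, the error tends to zero, with $r=o(n)$, in case (a) if $k$ is fixed and $L=o(n^2)$, and in case (c) if $k^2(1+L)=o(n^2)$.

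*Proof.* We first show that
$$e(k,r)\le2kr/n+\sqrt{2k\Delta/n}. \tag{6}$$
We may assume $k\le m$. The positions of the extremes are uniformly distributed and independent of $(O,Y)$, also after conditioning. Except with probability at most $2kr/n$, the first $k$ observations are the first $k$ members of the core. By Lemma 1 and superadditivity, those members have relative entropy at most $\gamma/\lfloor m/k\rfloor\le4k\gamma/n$ with respect to $q_O^k$. Pinsker's inequality and $E_Q\gamma\le\Delta$ give (6).

For (a), let $\rho$ be the expression in brackets. We may assume $\rho\le1/8$. Take $r=\lceil\rho n\rceil$. Then $\kappa\le1+L/r\le2\rho^3n$ and $\sqrt{n/r}\le\rho^2n$. Hence $\Delta\le C\rho^2n$, and (6) gives the result.

For (b) and (c), put $\rho=(k^2(1+L)/n^2)^{1/3}$, and again assume $\rho\le1/8$. Take $r=\lceil\rho n/k\rceil$, which lies between $2$ and $n/4$. Then $kr/n\le2\rho$ and $kL/(rn)\le\rho^2$. Insert Theorem 1 in (6). The second term in (c) is at most $C\rho^{3/4}$, which gives the last assertion. ∎

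## 5. Optimality of the Convergence Results

The examples in this section use a prior concentrated at one distribution $p$. In the first, the information forces a given number of very large observations, and also forces a bias among the small ones. One multiplier cannot account for both.

**Theorem 3 (The Quadratic Threshold):** There is $\varepsilon_0>0$ with the following property. Suppose that $1\le k\le n$, $0<\varepsilon\le\varepsilon_0$ and $(k/n)\ln(en/k)\le\varepsilon^2$. Then there are a distribution $p$ on three points and a constraint of type (c) such that
$$L\le C\varepsilon^3n^2/k^2,\qquad e(k,r)\ge c\varepsilon\quad\text{for all }2\le r\le n/4 .$$
Moreover, the conditional law of $(X_1,\dots,X_k)$ is at distance at least $c\varepsilon$ from $q^k$, for every exponential tilt $q$ of a restriction of $p$ to an interval.

*Proof.* We take $\varepsilon_0$ small. Put $\delta=\varepsilon/\sqrt k$ and $s=\lceil\varepsilon n/(100k)\rceil$. Then $\delta^2n\ge1$ and $s\le\varepsilon n/(50k)$. Let $\pi$ be the probability of at least $(n-s+\delta n)/2$ heads in $n-s$ fair tosses. The standard binomial lower bound gives $\pi\ge e^{-C\delta^2n}$.

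Define $\eta$ by $n\eta/(1-\eta)=\varepsilon^2\pi s$. For $M>n$, let
$$p(0)=p(1)=\frac{1-\eta}2,\qquad p(M)=\eta,\qquad nt=sM+\frac{n-s+\delta n}{2}.$$
Write $N_0,N_1,N_M$ for the counts. The constraint says that either $N_M>s$, or $N_M=s$ and $N_1-N_0\ge\delta n$. As an event in the $U_i$, it does not depend on $M$.

*The surprise.* We have $\Pr\{N_M=s\}\ge(\varepsilon^2\pi/e)^s$ and $Z\ge\pi\Pr\{N_M=s\}$. Also $\ln(e/\varepsilon^2)\le\ln(en/k)\le\delta^2n$. Hence $L\le Cs\delta^2n\le C\varepsilon^3n^2/k^2$.

*The typical counts.* Ratios of consecutive binomial probabilities give
$$\Pr\{N_M>s\}\le2\varepsilon^2\pi\Pr\{N_M=s\}.$$
Hoeffding's inequality gives $\Pr\{N_0<n/4\mid N_M=s\}\le e^{-n/10}\le\varepsilon^2\pi$. Thus the event $B=\{N_M=s,\ N_0\ge n/4\}$ satisfies $Q(B)\ge1-3\varepsilon^2$.

*Two tests.* Given counts with $N_M\ge s$, the value $M$ occurs among the first $k$ observations with probability at least
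$$1-(1-s/n)^k\ge\varepsilon/200. \tag{7}$$

For the second test, score the values $0,1,M$ as $-1,1,0$. Let $T$ be the total score of the first $k$ observations, divided by $4\sqrt k$ and clipped to $[-1,1]$. Coupling with a symmetric score shows that, for any $q$,
$$\int T\,dq^k\le\tfrac14\sqrt k\,(q(1)-q(0))_+ . \tag{8}$$

Now fix counts in $B$ that satisfy the constraint, and mark $N_1-N_0$ of the ones. The total score is $W+D$, where $D$ is the number of marked items drawn. Given $D$, the variable $W$ is symmetric with variance at most $k$. Thus $|W|\le2\sqrt k$ with conditional probability at least $3/4$, and the mean of $T$ is at least
$$\frac{3}{16\sqrt k}\,E\min\{D,2\sqrt k\}.$$

The number $D_0\le D$ of draws from a fixed set of $\lceil\delta n\rceil$ marked items has mean $\mu\in[\varepsilon\sqrt k,2\varepsilon\sqrt k]$, and $ED_0^2\le\mu+\mu^2$. Since $\min\{y,2\sqrt k\}\ge y-y^2/(8\sqrt k)$, the last expectation is at least $\mu/2$. Averaging over the counts gives
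$$E[T\mid V^n\in\Lambda]\ge3\varepsilon/32-4\varepsilon^2\ge\varepsilon/12. \tag{9}$$

*The case $r>s$.* Here $O$ determines whether $N_M=s$, and in that event $q_O(M)=0$. So (7) gives $e(k,r)\ge c\varepsilon$.

*The case $r\le s$.* On $B$ the lower extremes equal $0$ and the upper extremes equal $M$. The three probabilities of $p_O$ are positive and do not depend on $M$. The distribution $q_O$ is a tilt of $p_O$ with parameter $\lambda\ge0$.

If $\lambda>0$, the constraint is active, so $q_O(M)\le s/m\le1/2$. This implies $p_O(M)e^{\lambda(M-1)}\le1$. Hence $\lambda\to0$ as $M\to\infty$, and
$$\limsup_{M\to\infty}\,(q_O(1)-q_O(0))_+\le\frac{\alpha}{2p(0)-\alpha}\le\frac{\alpha}{p(0)} .$$
Given counts in $B$, the right side has mean $r/(N_0+1)\le4s/n$. By (8) and Fatou's lemma for bounded functions,
$$\limsup_{M\to\infty}E_Q\int T\,dq_O^k\le\varepsilon/50+3\varepsilon^2 .$$
Comparison with (9) gives $e(k,r)\ge c\varepsilon$. One large $M$ serves for all of the finitely many $r$.

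*Other tilts.* Let $q$ be as in the statement, with parameter $\lambda$. If $q(M)=0$, use (7). If $q(0)<1/8$, use $\Pr\{X_1=0\mid V^n\in\Lambda\}\ge1/5$. Otherwise the interval contains all three points and $\eta e^{\lambda M}\le8$. Then $(q(1)-q(0))_+\to0$ uniformly as $M\to\infty$, and (8) and (9) apply. ∎

Taking $\varepsilon$ to be a small constant shows that, for every $k=o(n)$, convergence can fail at any fixed positive multiple of $n^2/k^2$. More precisely, consider all problems of type (c) with surprise at most $L_0$, where
$$C\sqrt{n/k}\,\ln^{3/2}(en/k)\le L_0\le cn^2/k^2 .$$
By Theorems 2 and 3, the supremum of $\min_re(k,r)$ over these problems has exact order $(k^2L_0/n^2)^{1/3}$.

The second example shows that the cube roots in (5) are needed for general admissible sets.

**Theorem 4 (The Cube Root Error):** Let $n$ be divisible by $4$, let $r=n/4$, and let $C\le L_0\le n^2$. There are a distribution $p$ and an admissible $\Lambda$ with
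$$L\le L_0,\qquad\Delta\ge c\big(L_0^{1/3}+(L_0^2/n)^{1/3}\big).$$

*Proof.* Let $q=\frac13(\delta_0+\omega+\delta_1)$ and $\Lambda=\{\nu:F_\nu\le F_q\}$. For $n^{-1/2}\le\theta\le n$, define $p$ by
$$\frac{dp}{dq}(y)=e^{-\theta(y-1/2)-D},$$
where $D$ normalizes. Then $0\le D\le\min\{\theta^2,\theta\}$.

*Upper bound on $Z$.* Generate a sample from $q$ by its quantile function, and put $W(u)=u-\#\{i:nU_i\le u\}$. The constraint says that $W\ge0$ on $[n/3,2n/3)$. Changing measure and integrating by parts gives
$$Z=e^{-nD}E\Big[\exp\Big(-\frac{3\theta}n\int_{n/3}^{2n/3}W(u)\,du\Big);\ W\ge0\text{ on }[n/3,2n/3)\Big].$$
On $[0,2n/3]$, the points $nU_i$ have density at most $C$ with respect to a Poisson process $\Pi$ of rate one. Indeed, the density is bounded by $\max_i\Pr\{\Pi(n/3)=i\}/\Pr\{\Pi(n)=n\}$. We may therefore replace the points by $\Pi$ at the cost of a constant factor.

Take $\lfloor n/(3\ell)\rfloor$ disjoint blocks of length $\ell=(n/\theta)^{2/3}\ge1$ in $[n/3,2n/3)$. For a block starting at $u_0$, let $\xi$ be the integral of $W-W(u_0)$ over it. On the constraint, the integral of $W$ over the block is at least $\xi_+$.

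The variables $\xi$ are independent and centered, with $E\xi^2=\ell^3/3$ and $E\xi^4\le\ell^6$. These moment bounds give $\Pr\{\xi\ge c\ell^{3/2}\}\ge c$. Since $\theta\ell^{3/2}=n$, each block contributes a factor at most $e^{-c}$. Hence
$$Z\le C\exp\{-nD-c(n\theta^2)^{1/3}\}. \tag{10}$$

*Lower bound on $Z^*$.* Write $\alpha=3p(0)\alpha'$ and $\beta=3p(1)\beta'$, and restrict to $\alpha',\beta'<1/3$. The extremes are then $0$ and $1$, so $\nu=\frac16\delta_0+\frac23\omega+\frac16\delta_1$ belongs to $\Lambda_O$. Put
$$q'=\frac{q-\alpha'\delta_0-\beta'\delta_1}{1-\alpha'-\beta'} .$$
Since $\nu$ has mean $1/2$,
$$I(\nu,p_O)=I(\nu,q')+D+\ln\frac{1-\alpha-\beta}{1-\alpha'-\beta'} .$$
As $9p(0)p(1)=e^{-2D}$, it follows that
$$h_{r,r}(\alpha,\beta)e^{-mI(\nu,p_O)}\,d\alpha\,d\beta=e^{-nD}h_{r,r}(\alpha',\beta')e^{-mI(\nu,q')}\,d\alpha'd\beta' .$$
The region where $\alpha'$ and $\beta'$ are within $n^{-1/2}$ of $1/4$ has mass at least $c$ under $h_{r,r}$. On it, $I(\nu,q')\le C/n$. Thus $Z^*\ge ce^{-nD}$.

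*Conclusion.* With (10), this gives $\Delta\ge c(n\theta^2)^{1/3}-C$. By (5), $\Delta\le L/2+C$ for large $n$. Since $L=\Delta-\ln Z^*$, we obtain $L\le C_1n\min\{\theta^2,\theta\}$ for an absolute constant $C_1\ge1$. Choose $\theta$ to make this bound equal to $L_0$. Then $n\theta^2\ge c(L_0+L_0^2/n)$, which proves the theorem. ∎

Finally, monotonicity cannot simply be omitted. Let $p$ be uniform on $\{0,1,M\}$ with $M>n$, let $4$ divide $n$, and suppose that the mean is reported to equal $M/4+1/2$. This convex constraint has $L\le n\ln3$, and it forces the frequencies $(1/4,1/2,1/4)$. A tilt $q$ of a restriction of $p$ to an interval, with $q(0),q(M)\ge1/8$, has $q(1)/q(0)=1+O(1/M)$. For large $M$, no such tilt is close to the conditional law of one observation.

## 6. Conclusions

For convex, increasing information about a real sample, Bayesian conditioning and relative entropy minimization agree uniformly over all priors and sampling distributions, once the extremes are treated exactly. The same bounds cover light tails, heavy tails, and distributions that change with the sample size. For a fixed number of observations, uniform agreement holds when the surprise is $o(n^2)$ and fails at order $n^2$.

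For the atypical subpopulations that motivated [1], this gives a criterion that applies at a given sample size. A decision maker who is told that a subpopulation is high, in any admissible sense, can bound the error of the trimmed principle from the size of the subpopulation and the prior probability of the report.

Two questions remain open. We have not shown that the exponent $1/4$ in Theorem 2(a) is optimal. Nor have we determined how fast $k$ may grow when there are infinitely many constraints.
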